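\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Expand}{Expand}

\title{Estimating the expected output of wide random MLPs\\ with general activations in time sublinear in $1/\varepsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a neural network over random inputs by sampling costs $1/\varepsilon^2$ forward passes for mean squared error $\varepsilon^2$. For MLPs of width $n$ and fixed depth at initialization, Wu et al.\ gave a sample-free algorithm with runtime $O(n/\varepsilon^2)$, assuming polynomial activation functions and inverse-polynomial $\varepsilon=O(1/n)$. We improve this theorem in three ways. We allow any measurable, polynomially bounded activation functions, including ReLU and thresholds. We lower the exponent of $1/\varepsilon$, obtaining runtime $O(n^{5/2}/\varepsilon)$, and also $n^{O(1)}/\varepsilon^{\alpha}$ for every $\alpha>2/3$, with the power of $n$ independent of the depth and the activations. And we prove the latter bound for tolerances as small as $\exp(-n^c)$. The algorithm expands the expected output in diagrams, and evaluates only those with few loops, which have small treewidth. Under the randomized exponential time hypothesis, its runtime exponent at mean squared error $n^{-K}$ is optimal up to a factor $O(\log K)$.
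\end{abstract}

\section{Introduction}

Monte Carlo sampling charges a factor of 100 in compute for each further digit of accuracy. An algorithm that reads the weights of a network, instead of only running it, need not pay this price. Wide random multilayer perceptrons (MLPs) are a natural place to find out how much less it can pay. The algorithm is given one draw of the weights and must estimate that network's expected output over Gaussian inputs. Its squared error is then averaged over the draw.

The best previous guarantee that we know of is due to Wu, Lecomte, Winer, Robinson, Hilton and Christiano \cite{wu}. At width $n$ and fixed depth, their cumulant propagation algorithm reaches mean squared error $O(\varepsilon^2)$ in time $O(n/\varepsilon^2)$, where sampling takes $\Theta(n^2/\varepsilon^2)$. This saves a factor of $n$, but leaves the price per digit unchanged. Their proof also needs the activation functions to be polynomials, and $1/\varepsilon$ to be polynomially bounded in $n$. They conjecture that measurable, polynomially bounded activation functions suffice.

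We prove this conjecture, using a different algorithm with a better dependence on $\varepsilon$. It runs in time $O(n^{5/2}/\varepsilon)$ for inverse-polynomial $\varepsilon$. For any $\alpha>2/3$, it runs in time $n^{A}/\varepsilon^{\alpha}$ for all $\varepsilon\ge\exp(-n^c)$. Here $c>0$ depends on the architecture, but $A$ depends only on $\alpha$.\footnote{This uniformity matters. For polynomial activations the expected output can be computed exactly in polynomial time, but with an exponent that grows with the degrees and the depth.} In the high-accuracy regime, a further digit therefore costs a factor of less than 5. Our constants grow quickly with depth, and we report no experiments.

The algorithm rests on two observations. First, the expected output can be written, to any inverse-polynomial accuracy, as a finite sum of tensor networks in the weights, which we call \emph{diagrams}. No smoothness of the activations is needed, because the Gaussian weights do the smoothing. Second, a diagram with $g$ independent loops and distinct neuron indices has mean square $O(n^{-g})$, while its underlying graph has treewidth at most about $g/3$. Each factor of $n$ in mean squared error then costs only about $n^{1/3}$ in time.

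Here is a guide to what follows.
\begin{itemize}
\item Section \ref{sec:problem} sets up the problem and the baselines.
\item Sections \ref{sec:prelim} and \ref{sec:methods} define diagrams and the algorithm.
\item Section \ref{sec:results} states the upper bounds and a conditional lower bound.
\item Sections \ref{sec:discussion} and \ref{sec:related} cover open problems and earlier work.
\end{itemize}
All proofs are in the technical supplement.

\section{Problem statement}\label{sec:problem}

\subsection{MLP definition}

\begin{definition}
An \emph{architecture} consists of a depth $L\ge0$, a bias scale $\beta\ge0$, and Borel measurable, polynomially bounded functions $\phi_1,\dots,\phi_L:\R\to\R$. At width $n$, the parameters $\theta$ are matrices $W^{(\ell)}\in\R^{n\times n}$ and vectors $b^{(\ell)}\in\R^n$ for $1\le\ell\le L+1$. Their entries are independent, with $W^{(\ell)}_{ij}\sim\cN(0,2/n)$ and $b^{(\ell)}_i\sim\cN(0,\beta^2)$. On input $X^{(0)}=X$, set
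\[
Z^{(\ell)}=W^{(\ell)}X^{(\ell-1)}+b^{(\ell)},\qquad X^{(\ell)}=\phi_\ell(Z^{(\ell)}),\qquad M_\theta(X)=Z^{(L+1)},
\]
where $\phi_\ell$ acts on each coordinate.
\end{definition}

The theorems of \cite{wu} concern the case of polynomial $\phi_\ell$ and $\beta=0$.

\subsection{Central estimation problem}

Given $\theta$, we wish to estimate the vector
\[
F(\theta):=\E_{X\sim\cN(0,I_n)}[M_\theta(X)]
\]
with mean squared error (MSE) $O(\varepsilon^2)$ over $\theta$ in each coordinate. A tolerance $0<\varepsilon(n)\le1$ is \emph{noticeable} if $1/\varepsilon(n)$ is polynomially bounded.

Runtime counts arithmetic operations, without fast matrix multiplication. The algorithm may store finitely many constants that depend on the architecture. We charge unit cost for a value of $\phi_\ell$, and for each of the one-dimensional Gaussian integrals \eqref{eq:omega} below. The Hermite-based algorithms of \cite{wu} use the same integrals. For piecewise polynomials such as ReLU, they have closed forms in terms of the Gaussian density and distribution function.

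\subsection{Baselines}

Sampling takes time $\Theta(n^2/\varepsilon^2)$. For polynomial activations and noticeable $\varepsilon$, cumulant propagation takes time $O(n^2/\varepsilon^2)$ \cite[Theorem 5.1]{wu}. Its factorized version takes time $O(n/\varepsilon^2)$ when $\varepsilon^2=O(n^{-2})$ \cite[Theorem 5.2]{wu}.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Hermite expansions}\label{sec:hermite}

We expand each pre-activation about a Gaussian whose mean depends on $\theta$ but whose variance does not. Let $\zeta,\zeta'$ be independent standard Gaussians. Starting from $\nu_1=\beta$ and $\sigma_1=\sqrt2$, define functions $\psi_\ell,h_\ell$ and numbers $\nu_{\ell+1},\sigma_{\ell+1}\ge0$ by
\begin{align*}
\psi_\ell(t)&:=\E[\phi_\ell(t+\sigma_\ell\zeta)], & \nu_{\ell+1}^2&:=\beta^2+2\,\E[\psi_\ell(\nu_\ell\zeta')^2],\\
h_\ell(t,y)&:=\phi_\ell(t+y)-\psi_\ell(t), & \sigma_{\ell+1}^2&:=2\,\E[h_\ell(\nu_\ell\zeta',\sigma_\ell\zeta)^2].
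\end{align*}
If $\sigma_\ell>0$, then $\sigma_{\ell+1}>0$ unless $\phi_\ell$ is almost everywhere constant. We call the architecture \emph{degenerate} if some $\phi_\ell$ is almost everywhere constant. That easy case is treated in Section \ref{sec:degenerate}, and elsewhere we assume that all $\sigma_\ell>0$.

The \emph{reference means} are the functions of $\theta$ given by
\[
m^{(0)}=0,\qquad \mu^{(\ell)}=W^{(\ell)}m^{(\ell-1)}+b^{(\ell)},\qquad m^{(\ell)}=\psi_\ell(\mu^{(\ell)}).
\]
The \emph{fluctuations} $U^{(\ell)}:=X^{(\ell)}-m^{(\ell)}$ and $Y^{(\ell)}:=Z^{(\ell)}-\mu^{(\ell)}$ satisfy
\begin{equation}\label{eq:fluct}
U^{(0)}=X,\qquad Y^{(\ell)}=W^{(\ell)}U^{(\ell-1)},\qquad U^{(\ell)}_i=h_\ell(\mu^{(\ell)}_i,Y^{(\ell)}_i).
\end{equation}
With $\He_k$ the monic Hermite polynomials, put
\begin{equation}\label{eq:omega}
\omega_{\ell,a,k}(t):=\E[\phi_\ell(t+\sigma_\ell\zeta)^a\He_k(\zeta)].
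\end{equation}
Then $\psi_\ell=\omega_{\ell,1,0}$, and the coefficient of $\He_k(y/\sigma_\ell)$ in the Hermite expansion of $h_\ell(t,y)^a$ is
\begin{equation}\label{eq:chi}
\chi_{\ell,a,k}(t):=\frac1{k!}\sum_{s=0}^a\binom as(-\psi_\ell(t))^{a-s}\,\omega_{\ell,s,k}(t).
\end{equation}

\subsection{Diagrams}

\begin{definition}
A \emph{diagram} of height $\ell\le L+1$ is a finite simple graph $G=(V,E)$ with the following data.
\begin{itemize}
\item Each vertex lies in one of the layers $0,\dots,\ell$, and each edge joins consecutive layers. The vertices in layer $\ell$ are ordered, and are called \emph{roots}. Every other vertex has a neighbor in the layer above it.
\item Each edge $e$ has an integer multiplicity $k_e\ge1$.
\item Each vertex in layers $1,\dots,L$ carries a finite multiset of \emph{marks} $(a,k)$, with $a\ge1$ and $k\ge0$.
\end{itemize}
Its \emph{size} is $|G|:=|V|+\sum_ek_e+\sum_{\text{marks}}(a+k)$. A diagram with exactly one root is called \emph{rooted}. It is necessarily connected, and its \emph{loop number} is $g(G):=|E|-|V|+1$. Multiplicities do not count towards the loop number.
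\end{definition}

The \emph{value} $w_G(\iota)$ of a labeling $\iota:V\to[n]$ is the product of the following factors. An edge $e$ from $v$ in layer $j$ to $v'$ in layer $j-1$ contributes $(W^{(j)}_{\iota(v),\iota(v')})^{k_e}$. A mark $(a,k)$ on $v$ in layer $j$ contributes $\chi_{j,a,k}(\mu^{(j)}_{\iota(v)})$. Let $\hom_G(i_1,\dots,i_r)$ be the sum of $w_G(\iota)$ over all labelings that send the roots to $i_1,\dots,i_r$. Let $\inj_G(i_1,\dots,i_r)$ be the same sum restricted to labelings that are injective on each layer.

Write $\Pi(G)$ for the set of partitions of $V$ in which every block lies within one layer. For $\pi\in\Pi(G)$, the \emph{quotient} $G/\pi$ merges each block into one vertex, pooling the marks and adding the multiplicities of edges that become parallel. Note that $|G/\pi|\le|G|$. Sorting labelings by which indices coincide gives, for rooted $G$,
\begin{equation}\label{eq:hominj}
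\hom_G=\sum_{\pi\in\Pi(G)}\inj_{G/\pi}.
\end{equation}

\subsection{Sizes of diagrams with repeated indices}

We will show that $\inj_G(i)$ has size $O(n^{-g(G)/2})$. The same is not true of $\hom_G(i)$. For example, a 4-cycle has
\[
\hom_G(i)=\sum_{j,j',k}W^{(2)}_{ij}W^{(2)}_{ij'}W^{(1)}_{jk}W^{(1)}_{j'k}\approx4 .
\]
Almost all of this comes from the terms $j=j'$, which form a loop-free quotient with doubled edges. Errors must therefore be measured using $\inj$, even though it is $\hom$ that can be computed quickly.

\subsection{Treewidth}\label{sec:treewidth}

A graph has treewidth $\tw(G)\le w$ if and only if its vertices can be deleted one at a time so that each has at most $w$ neighbors when deleted, where deleting a vertex joins all of its neighbors to one another. Any prescribed vertex can be left until last \cite{bodlaender}. Summing out indices in such an order computes $\hom_G(i)$ for all $i$ in time $|G|^{O(1)}n^{\tw(G)+1}$.

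Let $\tau(g)$ be the largest treewidth of a connected graph with loop number at most $g$, and let
\[
\gamma:=\limsup_{N\to\infty}\frac1N\max\{\tw(H):H\text{ has $N$ vertices and maximum degree at most }3\}.
\]
Fomin and H{\o}ie \cite{fomin} proved that such graphs have pathwidth, and hence treewidth, at most $(1/6+o(1))N$. Thus $\gamma\le1/6$. Standard reductions, given in Section \ref{sec:twproof}, yield the following.

\begin{lemma}\label{lem:tw}
For all $g\ge0$, we have $\tau(g)\le\lfloor(g+3)/2\rfloor$. For each $\eta>0$ there is $N_\eta$ such that $\tau(g)\le(2\gamma+\eta)g+N_\eta$ for all $g\ge0$.
\end{lemma}

\section{Methods}\label{sec:methods}

The algorithm takes an integer $K\ge1$ and aims for MSE of order $n^{-K}$.

\subsection{Expansion into diagrams}\label{sec:expand}

The first stage is symbolic, and depends on neither $n$ nor $\theta$. Let $\underline a=(a_1,\dots,a_r)$ be positive integers with sum at most $D$. We define a formal linear combination $\Expand(\ell,\underline a,D)$ of diagrams of height $\ell$ with $r$ roots. It represents the moment $\E_X\prod_s(U^{(\ell)}_{i_s})^{a_s}$ at distinct indices $i_1,\dots,i_r$.

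If $r=0$, it is the empty diagram, whose value is 1. If $\ell=0$, it is $r$ isolated roots with coefficient $\prod_s\E[\zeta^{a_s}]$. Otherwise it has one term for each choice of:
\begin{enumerate}
\item integers $k_1,\dots,k_r\ge0$ with $k_1+\dots+k_r<D$;
\item for each $s$, a monomial $c_sy^{d_s}$ of the polynomial $\He_{k_s}(y/\sigma_\ell)$;
\item a partition $\pi$ of the set $\{(s,j):s\in[r],\ j\in[d_s]\}$, with its blocks listed in some fixed order;
\item a term $c'G'$ of $\Expand(\ell-1,(|B|)_{B\in\pi},5D)$, whose roots we identify with the blocks of $\pi$.
\end{enumerate}
The term has coefficient $c'\prod_sc_s$. Its diagram is $G'$ with $r$ new roots added in layer $\ell$. Root $s$ has the mark $(a_s,k_s)$, and is joined to $B$ with multiplicity $\#\{j:(s,j)\in B\}$ whenever this number is positive.

Finally, take $\Expand(L,(1),2K+4)$, and join the root of each diagram to a new root in layer $L+1$ by an edge of multiplicity 1. Write the result as $\sum_{G\in\mathcal D_K}c_GG$, where the list $\mathcal D_K$ may have repeats.

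\subsection{Pruned inclusion--exclusion}

We would like to compute $\inj_G$ for the diagrams with fewer than $K$ loops. Inverting \eqref{eq:hominj} exactly would be too slow, since even a tree can have quotients of large treewidth. Instead, we discard diagrams with many loops at every step of the inversion. By recursion on the number of vertices, define
\begin{equation}\label{eq:est}
\est_G:=\begin{cases}0&\text{if }g(G)\ge K,\\[2pt] \displaystyle\hom_G-\sum_{\pi\in\Pi(G),\ \pi\ne\hat0}\est_{G/\pi}&\text{if }g(G)<K,\end{cases}
\end{equation}
where $\hat0$ is the partition into singletons. This evaluates $\hom$ only on diagrams with fewer than $K$ loops.

\subsection{Full algorithm}

Compute the reference means, and tabulate $\chi_{\ell,a,k}(\mu^{(\ell)}_i)$ for all marks that occur in $\mathcal D_K$. Return
\[
\widehat F_K(\theta)_i:=\mu^{(L+1)}_i+\sum_{G\in\mathcal D_K}c_G\est_G(i),
\]
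computing each $\hom_G$ along an optimal deletion order found by exhaustive search.

\section{Theoretical results}\label{sec:results}

Our upper bounds all follow from one non-asymptotic estimate.

\begin{theorem}\label{thm:main}
For every architecture there is a constant $C$ such that, for all integers $n,K\ge1$, all $q\ge1$ and all $i\in[n]$,
\[
\Big(\E_\theta\big|\widehat F_K(\theta)_i-F(\theta)_i\big|^q\Big)^{1/q}\le(CqK)^{CK}n^{-K/2}.
\]
The whole vector $\widehat F_K(\theta)$ is computed deterministically in time at most $(CK)^{CK}n^{\tau(K-1)+1}$.
\end{theorem}

Table \ref{tab:exp} compares the resulting exponents with the baselines. Choosing $K$ as a function of $\varepsilon$ gives the next two results. The first contains Theorems 5.1 and 5.2 of \cite{wu} and their conjectured extension.

\begin{table}[h]
\centering
\begin{tabular}{lcccccccccc}
\toprule
$K$&1&2&3&4&5&6&7&8&9&large\\
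\midrule
Sampling&3&4&5&6&7&8&9&10&11&$K+2$\\
\cite{wu}, polynomial activations&2&3&3&4&5&6&7&8&9&$K$\\
Theorem \ref{thm:main}, general activations&2&3&3&4&4&5&5&6&6&$K/3+o(K)$\\
\bottomrule
\end{tabular}
\caption{Exponents $t$ for which MSE $O(n^{-K})$ is guaranteed in time $O(n^t)$.}\label{tab:exp}
\end{table}

\begin{theorem}\label{thm:noticeable}
For every architecture there is a deterministic estimation procedure that, for every noticeable $\varepsilon(n)$, has MSE $O(\varepsilon^2)$ and runtime
\[
O\!\left(\min\left\{\frac{n^2}{\varepsilon^2},\frac{n^{5/2}}{\varepsilon}\right\}\right).
\]
If $\varepsilon^2=O(n^{-2})$, its runtime is also $O(n/\varepsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:sublinear}
Let $\alpha>4\gamma$; in particular, any $\alpha>2/3$ is allowed. There is a constant $A$, depending only on $\alpha$, with the following property. For every architecture there are $c>0$ and a deterministic estimation procedure that, for all large $n$ and all $\varepsilon\in[\exp(-n^c),1]$, has MSE at most $\varepsilon^2$ and runtime at most $n^A/\varepsilon^\alpha$.
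\end{theorem}

A recent preprint of Gaspers \cite{gaspers} shows that $\gamma<1/6$, which permits $\alpha$ slightly below $2/3$.

The runtime exponent in Theorem \ref{thm:main} is linear in $K$ and does not depend on the architecture. Our last result shows that no such exponent can be much smaller. It assumes the \emph{randomized exponential time hypothesis} (rETH): for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. Since rETH concerns discrete computation, we consider algorithms that read rounded weights.

\begin{theorem}\label{thm:lower}
Assume rETH. There is $c_0>0$ such that the following holds for all large $K$. For some architecture with $L=2$, $\beta=0$ and polynomial activations, no randomized algorithm that is given the weights rounded down to $O(\log n)$ binary places has MSE $O(n^{-K})$ and runtime $O(n^{c_0K/\log K})$.
\end{theorem}

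\section{Discussion}\label{sec:discussion}

\subsection{Low probability estimation}

One motivation in \cite{wu} is to estimate the probability that a neuron exceeds a threshold. This requires a discontinuous activation function, which our results allow. Take $\phi_L$ to be the threshold function, omit the final edge in Section \ref{sec:expand}, and replace $\mu^{(L+1)}$ by $m^{(L)}$ in the estimate. The same proof then gives these probabilities with the additive error and runtime of Theorem \ref{thm:main}.

\subsection{Open problems}

The truncation degree in $\Expand$ grows as $5^LK$, so the algorithm is impractical as written. It would be useful to obtain the same exponents with polynomial dependence on depth. We also do not analyze cumulant propagation itself for non-polynomial activations. Two further questions are whether tolerances below $\exp(-n^c)$ can be handled for ReLU, and whether Theorem \ref{thm:lower} holds for a single fixed architecture.

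\section{Related work}\label{sec:related}

\subsection{Cumulant propagation}

Cumulant propagation originates with Christiano, Neyman and Xu \cite{poi}, and its development in \cite{wu} is the closest work to ours. From \cite{wu} we take the idea of expanding \emph{powers} of the activation function in Hermite polynomials, so that only distinct indices remain. That paper identifies a condition called tameness as the main analytic obstacle for general activations. Proposition \ref{prop:trunc} is an analogue of its truncation clause, with the same exponent. We expand at a fixed positive variance, which avoids the singularity of the Hermite coefficients at variance zero.

\subsection{Random projections and wide networks}

Typical projections of a high-dimensional vector are nearly Gaussian when the inner products of independent copies concentrate. This argument goes back to Sudakov \cite{sudakov} and Diaconis and Freedman \cite{df}, and Wee and Tatikonda \cite{wee} treat nonzero overlaps. Section \ref{sec:trunc} carries it to arbitrary order. Leading-order Gaussian descriptions of deep networks with fixed weights are studied in \cite{cui,schroder}. Edgeworth expansions such as \cite{celli} address a different question, since they fix the inputs and describe the randomness of the weights.

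\subsection{Diagram expansions and treewidth}

Injective graph sums in random matrices are the basis of Male's traffic distributions \cite{male}. Jones and Pesenti \cite{jones} use them to show that only trees matter at leading order in iterative algorithms with polynomial nonlinearities. Proposition \ref{prop:loops} is a count of this kind, extended to non-polynomial vertex factors that depend on the weights.

Counting homomorphisms along a tree decomposition is standard \cite{diaz}. Curticapean, Dell and Marx \cite{cdm} showed that the difficulty of \emph{exact} injective counting is governed by the quotient of largest treewidth, which is the cost that \eqref{eq:est} avoids. Reductions like those behind Lemma \ref{lem:tw} are familiar from exact algorithms \cite{scott}. Our lower bound combines a theorem of Marx \cite{marx,link} with random self-reduction of polynomials \cite{lipton}.

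\section{Conclusion}

For wide random MLPs of fixed depth, access to the weights improves the rate at which computation buys accuracy, and not only the prefactor. This holds for all measurable activation functions of polynomial growth.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\section*{Technical supplement}

\section{Introduction}

\subsection{Proof outline}

Section \ref{sec:coeff} bounds the Hermite coefficients and their derivatives in the weights. Section \ref{sec:trunc} shows that $\Expand$ is accurate, and Section \ref{sec:loops} shows that diagrams with many loops are small. Section \ref{sec:upper} combines these to prove the upper bounds. Section \ref{sec:lower} proves the lower bound, and can be read on its own.

\subsection{Growth notation}

Because $K$ may grow with $n$, we need to track constants. Throughout, $C\ge1$ depends only on the architecture and may change from line to line. Norms $\|\cdot\|_q$ are taken over all randomness, including the inputs.

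\begin{definition}
For an integer $u\ge1$ and $x>0$, we write $\xi=\cO_u(x)$ if $\|\xi\|_q\le(Cqu)^{Cu}x$ for all $q\ge1$.
\end{definition}

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item If $\xi_j=\cO_{u_j}(x_j)$ with a common constant, and $u=\sum_ju_j$, then $\prod_j\xi_j=\cO_u(\prod_jx_j)$ with the same constant.
\item The property $\xi=\cO_u(x)$ is preserved by averages, conditional expectations and multiplication by $(Cu)^{Cu}$. It follows from $\xi=\cO_{u'}(x)$ if $u'\le Cu$.
\item If $v\in\R^n$ is independent of $W^{(\ell)}$ and has entries $\cO_u(1)$, then $W^{(\ell)}v$ has entries $\cO_u(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
H\"older's inequality gives $\|\prod_j\xi_j\|_q\le\prod_j\|\xi_j\|_{qu/u_j}\le\prod_j(Cqu)^{Cu_j}x_j$, which is (1). Part (2) follows from convexity of the norm and enlarging $C$. For (3), given $v$, each entry of $W^{(\ell)}v$ is a centered Gaussian of variance $\frac2n\sum_jv_j^2$. For $q\ge2$ its $q$-norm is therefore at most $\sqrt{2q}\max_j\|v_j\|_q$.
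\end{proof}

We use these rules without comment. The ones that enlarge $C$ are applied only a bounded number of times per layer. Since $\phi_\ell$ and $\psi_\ell$ are polynomially bounded, induction on $\ell$ shows that all entries of $X^{(\ell)},Z^{(\ell)},m^{(\ell)},\mu^{(\ell)},U^{(\ell)},Y^{(\ell)}$ are $\cO_1(1)$. Each weight is $\cO_1(n^{-1/2})$.

\section{Bounds on Hermite coefficients}\label{sec:coeff}

\begin{lemma}\label{lem:coeff}
The functions $\psi_\ell$ and $\chi_{\ell,a,k}$ are smooth, with polynomially bounded derivatives. If $\xi=\cO_1(1)$, then for $a\ge1$ and $j,k\ge0$,
\[
\He_k(\xi)=\cO_{k+1}(1),\qquad\psi_\ell^{(j)}(\xi)=\cO_{j+1}(1),\qquad\chi_{\ell,a,k}^{(j)}(\xi)=\cO_{a+k+j}(1).
\]
\end{lemma}
\begin{proof}
The first bound holds because the coefficients of $\He_k$ are at most $k!$ in absolute value. With $\varphi$ the standard Gaussian density,
\[
\omega_{\ell,a,k}(t)=\frac1{\sigma_\ell}\int\phi_\ell(z)^a\,(\He_k\varphi)\!\left(\frac{z-t}{\sigma_\ell}\right)dz.
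\]
Since $(\He_k\varphi)'=-\He_{k+1}\varphi$, differentiating under the integral gives $\omega_{\ell,a,k}'=\omega_{\ell,a,k+1}/\sigma_\ell$. Each $\omega_{\ell,a,k}$ is polynomially bounded, so the smoothness claim follows.

Take $\zeta$ independent of $\xi$. Then $\omega_{\ell,a,k}(\xi)$ is a conditional expectation of $\phi_\ell(\xi+\sigma_\ell\zeta)^a\He_k(\zeta)$, so it is $\cO_{a+k+1}(1)$. This gives the second bound. By \eqref{eq:chi} and the product rule, $k!\,\sigma_\ell^j\chi^{(j)}_{\ell,a,k}(\xi)$ is a signed sum of at most $2^a(a+1)^j$ products of such terms. Each product is $\cO_{2a+k+j+1}(1)$, which gives the third bound.
\end{proof}

For a set $S$ of distinct weight entries, let $\partial_S$ denote differentiation once in each of them.

\begin{lemma}\label{lem:deriv}
If $|S|=s$, then $\partial_S\mu^{(\ell)}_i$ and $\partial_Sm^{(\ell)}_i$ are $\cO_{s+1}(1)$, and $\partial_S[\chi_{\ell,a,k}(\mu^{(\ell)}_i)]=\cO_{a+k+s}(1)$.
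\end{lemma}
\begin{proof}
We induct on $\ell$, starting from $m^{(0)}=0$. The vector $\mu^{(\ell)}$ is affine in $W^{(\ell)}$ and does not involve later layers. So $\partial_S\mu^{(\ell)}_i$ vanishes except in two cases.
\begin{itemize}
\item $S$ contains only entries from earlier layers. Then the derivative is $(W^{(\ell)}\partial_Sm^{(\ell-1)})_i$, plus $b^{(\ell)}_i$ if $S$ is empty, and Lemma \ref{lem:rules}(3) applies.
\item $S$ consists of one entry $W^{(\ell)}_{ij}$ and a set $S'$ from earlier layers. Then the derivative is $\partial_{S'}m^{(\ell-1)}_j$.
\end{itemize}
This proves the bound for $\mu^{(\ell)}$. For $f=\psi_\ell$ or $f=\chi_{\ell,a,k}$, the chain rule gives
\[
\partial_S[f(\mu^{(\ell)}_i)]=\sum_{\text{partitions }\pi\text{ of }S}f^{(|\pi|)}(\mu^{(\ell)}_i)\prod_{B\in\pi}\partial_B\mu^{(\ell)}_i .
\]
There are at most $(s+1)^s$ terms, and $\sum_B(|B|+1)\le2s$. Lemma \ref{lem:coeff} now gives the other two bounds.
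\end{proof}

\section{Error of the Hermite truncation}\label{sec:trunc}

\subsection{Perturbing a Gaussian covariance}

For Borel, polynomially bounded $f:\R^d\to\R$, write $\Phi_f(\Sigma)$ for the mean of $f$ under $\cN(0,\Sigma)$. Matrix norms are operator norms. The next lemma takes the place of any smoothness assumption on the activations.

\begin{lemma}\label{lem:perturb}
Let $\Sigma_0\succeq2\rho I_d$ with $\rho>0$, and let $J\ge1$ be an integer. Suppose that $f$ is orthogonal under $\cN(0,\Sigma_0)$ to all polynomials of degree at most $2J-2$. Then for every $\Sigma\succeq0$,
\[
|\Phi_f(\Sigma)|\le\left(\frac{\|\Sigma-\Sigma_0\|}{\rho}\right)^{J}\left(3^{d/2}\,\Phi_{|f|}(\tfrac32\Sigma_0)+\Phi_{|f|}(\Sigma)\right).
\]
\end{lemma}
\begin{proof}
Let $\delta=\|\Sigma-\Sigma_0\|$. The claim is clear if $\delta=0$ or $\delta\ge\rho$. Otherwise, change coordinates linearly so that $\Sigma_0$ becomes $I_d$ and $\Sigma$ becomes diagonal. Its diagonal entries are then $1+\delta\lambda_j$ with $|\lambda_j|\le1/(2\rho)$. For complex $z$ with $|z|\le\rho$, put
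\[
\varphi_z(y):=\prod_{j=1}^d\big(2\pi(1+z\lambda_j)\big)^{-1/2}\exp\!\left(-\frac{y_j^2}{2(1+z\lambda_j)}\right).
\]
If $|w|\le\frac12$, then $|1+w|\ge\frac12$ and $\operatorname{Re}\frac1{1+w}\ge\frac23$. Hence $|\varphi_z|$ is at most $3^{d/2}$ times the density of $\cN(0,\frac32I_d)$. It follows that $z\mapsto\int f\varphi_z$ is holomorphic on $|z|<\rho$ and bounded there by $3^{d/2}\Phi_{|f|}(\frac32\Sigma_0)$.

The $j$th derivative of $\varphi_z$ in $z$ at $0$ is $\varphi_0$ times a polynomial of degree at most $2j$. So the integral vanishes to order at least $J$ at $0$. Its value at $z=\delta$ is $\Phi_f(\Sigma)$, and the Schwarz lemma finishes the proof.
\end{proof}

\subsection{Independent copies of the input}

Run $p$ independent inputs through the same network, and write $U^{(\ell),w}$ and $Y^{(\ell),w}$ for the fluctuations of copy $w$. Condition on these inputs and on the parameters of layers $1,\dots,\ell-1$. Then the vectors
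\[
V_i:=\big(\mu^{(\ell)}_i,Y^{(\ell),1}_i,\dots,Y^{(\ell),p}_i\big),\qquad i\in[n],
\]
are independent with law $\cN(0,\Gamma_\ell)$, where
\[
\Gamma_\ell=\operatorname{diag}(\beta^2,0,\dots,0)+\frac2n\sum_{j=1}^nv_jv_j^\top,\qquad v_j=\big(m^{(\ell-1)}_j,U^{(\ell-1),1}_j,\dots,U^{(\ell-1),p}_j\big).
\]
We compare $\Gamma_\ell$ with $\Gamma^*_\ell:=\operatorname{diag}(\nu_\ell^2,\sigma_\ell^2,\dots,\sigma_\ell^2)$.

If $\nu_\ell=0$, then $\mu^{(\ell)}=0$ identically. This is clear for $\ell=1$. If $\nu_{\ell+1}=0$, then $\beta=0$ and $\psi_\ell(\nu_\ell\zeta')=0$ almost surely. Either $\nu_\ell>0$, and the continuous function $\psi_\ell$ vanishes everywhere, or $\nu_\ell=0$, and both $\psi_\ell(0)$ and $\mu^{(\ell)}$ vanish. In either case $m^{(\ell)}=0$, so $\mu^{(\ell+1)}=0$. Whenever $\nu_\ell=0$, we drop the identically zero first coordinate of $V_i$, $\Gamma_\ell$ and $\Gamma^*_\ell$. With this convention, $\Gamma^*_\ell\succeq2\rho I$ for some $\rho>0$ depending only on the architecture.

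\begin{lemma}\label{lem:gram}
If $\sigma_1,\dots,\sigma_\ell>0$, then every entry of $\Gamma_\ell-\Gamma^*_\ell$ is $\cO_1(n^{-1/2})$, with a constant that does not depend on $p$.
\end{lemma}
\begin{proof}
Each entry involves at most two copies, so we may take $p=2$. For i.i.d.\ $\xi_i$ and $q\ge2$, symmetrization and Khintchine's inequality give
\begin{equation}\label{eq:khin}
\Big\|\frac1n\sum_{i=1}^n(\xi_i-\E\xi_i)\Big\|_q\le2\sqrt{q/n}\,\|\xi_1\|_q .
\end{equation}
This settles $\ell=1$.

For the inductive step, \eqref{eq:fluct} shows that each entry of $\Gamma_{\ell+1}-\Gamma^*_{\ell+1}$ has the form $\frac1n\sum_if(V_i)$. Here $f$ is $2f_1f_2$ minus a constant, and $f_1,f_2$ are among $\psi_\ell(t)$, $h_\ell(t,y^1)$ and $h_\ell(t,y^2)$. Moreover $\Phi_f(\Gamma^*_\ell)=0$. For diagonal entries this is the definition of $\nu_{\ell+1}$ and $\sigma_{\ell+1}$. For off-diagonal entries it holds because $\E[h_\ell(t,\sigma_\ell\zeta)]=0$ for every $t$.

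Applying \eqref{eq:khin} conditionally, the entry equals $\Phi_f(\Gamma_\ell)+\cO_1(n^{-1/2})$. Also $\Phi_{|f|}(\Gamma_\ell)=\cO_1(1)$, since it is a conditional expectation of $|f(V_1)|$. Lemma \ref{lem:perturb} with $J=1$ and the inductive hypothesis give $\Phi_f(\Gamma_\ell)=\cO_1(n^{-1/2})$.
\end{proof}

\subsection{Truncating one layer}

\begin{proposition}[Hermite truncation]\label{prop:trunc}
Let $1\le\ell\le L$, let $a_1,\dots,a_r\ge1$ have sum at most $D$, and let $i_1,\dots,i_r$ be distinct. Then
\[
\E_X\prod_{s=1}^r\big(U^{(\ell)}_{i_s}\big)^{a_s}=\sum_{k_1+\dots+k_r<D}\Big(\prod_{s=1}^r\chi_{\ell,a_s,k_s}(\mu^{(\ell)}_{i_s})\Big)\,\E_X\prod_{s=1}^r\He_{k_s}\!\big(Y^{(\ell)}_{i_s}/\sigma_\ell\big)+\cO_D(n^{-D/4}).
\]
\end{proposition}
\begin{proof}
For $t,y\in\R^r$, let
\[
f(t,y):=\prod_sh_\ell(t_s,y_s)^{a_s}-\sum_{k_1+\dots+k_r<D}\ \prod_s\chi_{\ell,a_s,k_s}(t_s)\He_{k_s}(y_s/\sigma_\ell).
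\]
The remainder is $R=\E_Xf\big((\mu^{(\ell)}_{i_s})_s,(Y^{(\ell)}_{i_s})_s\big)$. We use two properties of $f$.
\begin{itemize}
\item[(a)] For each $t$, the function $f(t,\cdot)$ is orthogonal under $\cN(0,\sigma_\ell^2I_r)$ to all polynomials of degree less than $D$. Indeed, we have subtracted the orthogonal projection onto these polynomials.
\item[(b)] If all arguments of $f$ are $\cO_1(1)$, then its value is $\cO_D(1)$. By Lemma \ref{lem:coeff}, it is a sum of at most $D^D+1$ products, each of which is $\cO_{4D}(1)$.
\end{itemize}

Let $p\ge2$ be even, and put $f_p(t,y^1,\dots,y^p):=\prod_{w=1}^pf(t,y^w)$. Write $R^p$ as an expectation over $p$ independent inputs, and integrate out the parameters of layer $\ell$ first. Since $i_1,\dots,i_r$ are distinct, this gives
\[
\E_\theta[R^p]=\E\big[\Phi_{f_p}(I_r\otimes\Gamma_\ell)\big].
\]
A monomial of degree less than $pD$ has degree less than $D$ in some $y^w$. Under $\cN(0,I_r\otimes\Gamma^*_\ell)$, this $y^w$ is independent of the other variables. Integrating it first and using (a) shows that the monomial is orthogonal to $f_p$. Hence Lemma \ref{lem:perturb} applies with $J=pD/2$ and $d\le r(p+1)\le2pD$.

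The norm $\|I_r\otimes(\Gamma_\ell-\Gamma^*_\ell)\|$ is at most the sum of the absolute values of the at most $(p+1)^2$ entries of $\Gamma_\ell-\Gamma^*_\ell$. By Lemma \ref{lem:gram}, its $J$th power is $\cO_{pD}(n^{-J/2})$. By (b), both $\Phi_{|f_p|}$ terms in Lemma \ref{lem:perturb} are $\cO_{pD}(1)$. The factor $3^{d/2}\rho^{-J}$ is at most $C^{pD}$. Taking expectations,
\[
\E_\theta[R^p]\le(CpD)^{CpD}n^{-pD/4}.
\]
Taking $p$th roots proves the bound for even exponents, and monotonicity of norms gives the rest.
\end{proof}

\subsection{Truncating all layers}

\begin{proposition}[Diagram expansion]\label{prop:expand}
Write $\Expand(\ell,\underline a,D)=\sum_Gc_GG$. Every diagram in this sum has size at most $CD$. The number of terms, the absolute values of the coefficients and the time to list them are at most $(CD)^{CD}$. For distinct $i_1,\dots,i_r$,
\[
\E_X\prod_s\big(U^{(\ell)}_{i_s}\big)^{a_s}=\sum_Gc_G\inj_G(i_1,\dots,i_r)+\cO_D(n^{-D/4}).
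\]
\end{proposition}
\begin{proof}
We induct on $\ell$. The formula is exact if $\ell=0$ or $r=0$. Otherwise, steps 1--3 of the construction have at most $(CD)^{CD}$ outcomes. Each has $|\prod_sc_s|\le(CD)^{CD}$ and adds at most $4D$ to the size. This proves the counting claims.

Now apply Proposition \ref{prop:trunc} and split the Hermite polynomials into monomials. Substituting $Y^{(\ell)}=W^{(\ell)}U^{(\ell-1)}$ and grouping equal indices gives
\[
\E_X\prod_s\big(Y^{(\ell)}_{i_s}\big)^{d_s}=\sum_\pi\ \sum_{(i'_B)_{B\in\pi}\text{ distinct}}\Big(\prod_{B\in\pi}\prod_{(s,j)\in B}W^{(\ell)}_{i_s,i'_B}\Big)\,\E_X\prod_{B\in\pi}\big(U^{(\ell-1)}_{i'_B}\big)^{|B|},
\]
with $\pi$ as in step 3. Replace the last moment using the inductive hypothesis at degree $5D$. The main terms are exactly $\sum_Gc_G\inj_G$. There are at most $(CD)^{CD}n^D$ error terms, each of which is $\cO_D(1)\cdot\cO_{5D}(n^{-5D/4})$. Their sum is $\cO_D(n^{-D/4})$.
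\end{proof}

\section{Sizes of diagrams}\label{sec:loops}

An edge of multiplicity 1 has typical size $n^{-1/2}$. In expectation it contributes only $n^{-1}$, even though the marks depend on it.

\begin{lemma}\label{lem:single}
Let $G$ be a diagram of size at most $u$, where $u\ge1$, and let $\iota$ be injective on each layer. Then
\[
|\E_\theta[w_G(\iota)]|\le(Cu)^{Cu}\prod_{e\in E}n^{-\max(1,\,k_e/2)}.
\]
\end{lemma}
\begin{proof}
Distinct edges $e$ correspond to distinct weight entries $W_e$. Let $S$ be the set of entries coming from edges of multiplicity 1. Let $Q=\prod_{e:k_e\ge2}W_e^{k_e}$, and let $\Psi$ be the product of the factors coming from marks. Then $Q$ does not involve $S$, and $\Psi$ is smooth in $\theta$ with polynomially bounded derivatives. Gaussian integration by parts in each entry of $S$ gives
\[
\E[w_G(\iota)]=\E\Big[Q\,\Psi\prod_{e:k_e=1}W_e\Big]=(2/n)^{|S|}\,\E[Q\,\partial_S\Psi].
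\]
There are at most $u$ marks, and $|S|\le u$. The product rule therefore splits $\partial_S\Psi$ into at most $u^u$ terms, each of which is $\cO_{2u}(1)$ by Lemma \ref{lem:deriv}. Since $Q=\cO_u(\prod_{e:k_e\ge2}n^{-k_e/2})$, the claim follows.
\end{proof}

\begin{proposition}[Loop bound]\label{prop:loops}
If $G$ is a rooted diagram of size at most $u$, then $\inj_G(i)=\cO_u(n^{-g(G)/2})$.
\end{proposition}
\begin{proof}
Let $p\ge2$ be even and write $g=g(G)$. Expand $\inj_G(i)^p$, and sort the terms by which indices coincide between the $p$ copies of $G$. This gives
\[
\inj_G(i)^p=\sum_H\inj_H(i).
\]
Each $H$ is formed from $p$ copies of $G$ by merging all their roots and possibly other vertices within layers, never merging two vertices of the same copy. There are at most $(pu)^{pu}$ such $H$. Each is a rooted diagram of size at most $pu$ that contains every copy as a subgraph.

Fix $H$ and the edge set $T$ of a spanning tree of $H$. The edges of one copy that lie in $T$ form a forest, so there are at most $|V(G)|-1$ of them. Each copy thus has at least $g$ edges outside $T$, and the multiplicities in $H$ satisfy $\sum_{e\notin T}k_e\ge pg$. Therefore
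\[
\sum_{e\in E(H)}\max(1,k_e/2)\ge|T|+pg/2 .
\]
The sum $\inj_H(i)$ has at most $n^{|V(H)|-1}=n^{|T|}$ terms. Lemma \ref{lem:single} now gives $|\E[\inj_H(i)]|\le(Cpu)^{Cpu}n^{-pg/2}$. Sum over $H$ and take $p$th roots.
\end{proof}

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Error and runtime}

\begin{proof}[Proof of Theorem \ref{thm:main} for non-degenerate architectures]
We have $F(\theta)_i=\mu^{(L+1)}_i+\sum_jW^{(L+1)}_{ij}\E_X[U^{(L)}_j]$. Proposition \ref{prop:expand} with $D=2K+4$ approximates each of the $n$ summands to within $\cO_K(n^{-K/2-1})$. Hence
\begin{equation}\label{eq:F}
F(\theta)_i=\mu^{(L+1)}_i+\sum_{G\in\mathcal D_K}c_G\inj_G(i)+\cO_K(n^{-K/2}).
\end{equation}
Here $|\mathcal D_K|$ and all $|c_G|$ are at most $(CK)^{CK}$, and all sizes are bounded by some $u\le CK$.

Fix $G\in\mathcal D_K$. A quotient of $G/\pi$ is the quotient of $G$ by a coarser partition. The calls made by the recursion \eqref{eq:est} therefore correspond to distinct strictly increasing chains of partitions of $V(G)$. Every such chain is a subset of a maximal chain, which merges two blocks at each of fewer than $u$ steps. So there are at most $2^uu^{2u}$ calls.

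Put $\Delta_H:=\inj_H-\est_H$. Comparing \eqref{eq:hominj} with \eqref{eq:est} gives
\[
\Delta_H=\begin{cases}\inj_H&\text{if }g(H)\ge K,\\ -\sum_{\pi\ne\hat0}\Delta_{H/\pi}&\text{if }g(H)<K.\end{cases}
\]
Thus $\Delta_G$ is a signed sum of at most $2^uu^{2u}$ terms $\inj_H$, each with $g(H)\ge K$ and $|H|\le u$. By Proposition \ref{prop:loops}, $\Delta_G(i)=\cO_K(n^{-K/2})$. Together with \eqref{eq:F}, this gives $\widehat F_K(\theta)_i-F(\theta)_i=\cO_K(n^{-K/2})$, which is the stated error bound.

The reference means take time $O(n^2)$. The marks take $O(K^2n)$ integrals and $O(K^{O(1)}n)$ further operations. There are at most $(CK)^{CK}$ calls in total. Each call enumerates partitions and deletion orders in time $(CK)^{CK}$, and evaluates $\hom_H$ only if $g(H)\le K-1$. By Section \ref{sec:treewidth}, that evaluation takes time $u^{O(1)}n^{\tau(K-1)+1}$. Since $\tau(K-1)\ge1$, the runtime bound follows.
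\end{proof}

\subsection{Degenerate architectures}\label{sec:degenerate}

Let $\ell$ be the first layer at which $\phi_\ell$ equals a constant $\kappa$ almost everywhere, so that $\sigma_1,\dots,\sigma_\ell>0$. In this case we define $\widehat F_K(\theta)$ by replacing $X^{(\ell)}$ with $(\kappa,\dots,\kappa)$ and applying the remaining layers. This takes time $O(n^2)$.

Given the input and the earlier layers, the entries of $Z^{(\ell)}$ are Gaussian. Their common variance is the sum of the entries of $\Gamma_\ell$ for $p=1$. Let $\mathcal E$ be the event that this variance is zero. Outside $\mathcal E$, we have $M_\theta(X)=\widehat F_K(\theta)$ almost surely. On $\mathcal E$, the entries of $\Gamma^*_\ell-\Gamma_\ell$ sum to at least $\sigma_\ell^2$. Lemma \ref{lem:gram} therefore gives $\mathbf 1_{\mathcal E}=\cO_1(n^{-1/2})$, and so $\mathbf 1_{\mathcal E}=\mathbf 1_{\mathcal E}^K=\cO_K(n^{-K/2})$.

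Both $M_\theta(X)_i$ and $\widehat F_K(\theta)_i$ are $\cO_1(1)$, so their difference is $\cO_K(n^{-K/2})$. Averaging over $X$ completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Treewidth and loop number}\label{sec:twproof}

\begin{proof}[Proof of Lemma \ref{lem:tw}]
Choose $N_\eta\ge2$ so that every $N$-vertex graph of maximum degree at most 3 has treewidth at most $(\gamma+\eta/2)N+N_\eta$. Both claimed bounds are nondecreasing in $g$, at least 1 for $g=0$, and at least 2 for $g\ge1$.

For either bound, let $G$ be a connected counterexample with the fewest vertices, and let $g$ be its loop number. It is not a tree, so $g\ge1$ and $\tw(G)\ge3$. It is 2-connected, because treewidth is the maximum over blocks and each block has loop number at most $g$. It has no vertex of degree 2. Otherwise, removing that vertex and making its neighbors adjacent would give a smaller connected graph $G'$, with loop number at most $g$ and $\tw(G)\le\max(2,\tw(G'))$. So all degrees are at least 3.

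For the first bound, remove any vertex. The graph stays connected, its loop number falls by at least 2, and its treewidth falls by at most 1. This gives a smaller counterexample, a contradiction.

For the second bound, replace each vertex of degree $d$ by a path on $d-2$ vertices, sharing out its edges so that every vertex has degree 3. The new graph has $\sum_v(\deg v-2)=2g-2$ vertices and contains $G$ as a minor. Hence $\tw(G)\le(\gamma+\eta/2)(2g-2)+N_\eta$, again a contradiction.
\end{proof}

\subsection{Choice of $K$}

\begin{proof}[Proof of Theorem \ref{thm:noticeable}]
For $n\ge2$, let $K$ be the least positive integer with $n^{-K}\le\varepsilon^2$. Then $n^{K-1}\le\varepsilon^{-2}$, and $K$ is bounded because $\varepsilon$ is noticeable. Theorem \ref{thm:main} and Lemma \ref{lem:tw} give MSE $O(\varepsilon^2)$ and runtime $O(n^{\lfloor K/2\rfloor+2})$. The exponent is at most $2+(K-1)$ and at most $\frac52+\frac{K-1}2$, which proves the first claim.

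If $K\ge3$, the exponent is at most $K$, and $n^K\le n/\varepsilon^2$. If $K\le2$, the runtime is $O(n^3)$, which is $O(n/\varepsilon^2)$ when $\varepsilon^2=O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sublinear}]
Choose $\eta\in(0,\frac14)$ with $(2\gamma+2\eta)/(\frac12-\eta)\le\alpha$, and set $A=N_\eta+2$. With $C$ from Theorem \ref{thm:main}, set $c=\eta/(2C)$. Let $K$ be the least positive integer with $n^{-(1/2-\eta)K}\le\varepsilon$, so that $n^{(1/2-\eta)(K-1)}\le1/\varepsilon$.

For large $n$, the condition $\varepsilon\ge\exp(-n^c)$ gives $K\le2n^c$, and hence $(2CK)^C\le n^\eta$. The root mean squared error is then at most $n^{\eta K-K/2}\le\varepsilon$. The runtime is at most
\[
n^{\eta K+(2\gamma+\eta)(K-1)+N_\eta+1}\le n^A\,n^{(2\gamma+2\eta)(K-1)}\le n^A/\varepsilon^\alpha.\qedhere
\]
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

For a fixed graph $H$, the problem $\mathrm{ColSub}(H)$ takes an $N$-vertex graph whose vertices are partitioned into classes $(S_v)_{v\in V(H)}$. It asks whether one can choose $s_v\in S_v$ so that $s_u$ and $s_v$ are adjacent for every edge $uv$ of $H$.

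We use the following theorem of Marx \cite{marx}, in the form of \cite[Theorem 1.1]{link}. Under the exponential time hypothesis, there are $c_1>0$ and graphs $H_k$, with $k$ vertices and maximum degree 3, such that for all large $k$ the problem $\mathrm{ColSub}(H_k)$ has no algorithm with runtime $O(N^{c_1k/\log k})$. The proof is a deterministic reduction from 3-SAT, so under rETH it also excludes bounded-error algorithms.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k$ be the largest even integer with $16k+5\le K$, and take $\phi_1(z)=z^3$ and $\phi_2(z)=z^k$. Suppose that some estimator has MSE $O(n^{-K})$ and runtime $O(n^t)$, where $t\ge3$. We will solve $\mathrm{ColSub}(H)$ for $H=H_k$ in randomized time $O(N^t)$. This forces $t>c_1k/\log k$, which proves the theorem with $c_0=c_1/17$.

\emph{Encoding an instance as a network.} Orient the edges of $H$. Introduce independent standard Gaussians $x_0$ and $x_{e,s}$, the latter for each edge $e=(u,v)$ and each $s\in S_v$. There are at most $3N+1$ of these. For $e=(u,v)$, define linear forms
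\[
\lambda_{e,s}:=x_{e,s}\quad(s\in S_v),\qquad\lambda_{e,s}:=\sum_{s'\in S_v\text{ adjacent to }s}x_{e,s'}\quad(s\in S_u).
\]
For $s\in S_u$ and $s'\in S_v$, the expectation $\E[\lambda_{e,s}\lambda_{e,s'}]$ is 1 if $s$ and $s'$ are adjacent, and 0 otherwise. Define cubic forms
\[
P_v:=x_0^{3-\deg v}\sum_{s\in S_v}\prod_{e\ni v}\lambda_{e,s}.
\]
Different edges use independent variables. So $\E\prod_vP_v$ equals the number of solutions times $\E[x_0^{3k-2|E(H)|}]$, and this last factor is positive because $k$ is even.

We apply the polarization identity
\[
2^mm!\,y_1\cdots y_m=\sum_{\xi\in\{\pm1\}^m}\xi_1\cdots\xi_m\Big(\sum_j\xi_jy_j\Big)^m
\]
twice. With $m=k$, it shows that it suffices to compute the integer $\E[Q^k]$ for each of the $2^k$ forms $Q=48\sum_v\xi_vP_v$. With $m=3$, it writes each $Q$ as a signed sum of $8N$ cubes of linear forms with integer coefficients in $[-3,3]$.

Let $n$ be the power of two in $[8N,16N)$. Put these linear forms in the rows of $W^{(1)}$, put their signs in the first row of $W^{(2)}$, and set $W^{(3)}_{11}=1$. Set all other weights to zero. The resulting parameters $\theta^*$ have integer entries in $[-3,3]$ and satisfy $F(\theta^*)_1=\E[Q^k]$.

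\emph{Reduction to random weights.} The function $F(\cdot)_1$ is a homogeneous polynomial of degree $d=4k+1$. Hence, for every $\theta$,
\begin{equation}\label{eq:diff}
F(\theta^*)_1=\frac{n^{2d}}{d!}\sum_{j=0}^d(-1)^{d-j}\binom djF(\theta+jn^{-2}\theta^*)_1 .
\end{equation}
Draw $\theta$ from the weight distribution. Each shift $jn^{-2}\theta^*$ has Euclidean norm $O(1/n)$, while the weights have standard deviation $\sqrt{2/n}$. So each shifted point has a law within total variation distance $O(n^{-1/2})$ of the law of $\theta$.

Since $K\ge4d+1$, Markov's inequality shows that the estimator's error at $\theta$ exceeds $n^{-2d-1/4}$ with probability $O(n^{-1/2})$. The same then holds at each of the $d+1$ shifted points. With probability $1-o(1)$, substituting the estimates into \eqref{eq:diff} therefore gives $F(\theta^*)_1$ to within $O(n^{-1/4})$, and rounding recovers it exactly.

Only $O(\log n)$ binary places of $\theta$ are needed, because the shifts are multiples of $n^{-2}$ and $n$ is a power of two. These digits can be sampled, up to total variation error $o(1)$, in time $n^2(\log n)^{O(1)}$. We make $2^k(d+1)=O(1)$ calls to the estimator, so the total runtime is $O(N^t)$.
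\end{proof}

\end{document}
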